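# Maximum Flow in General Networks with Adaptive Channel Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with adaptive channel width, every node selects one width. A larger width raises the capacity of its outgoing links but switches the weaker ones off. Azar, Mądry, Moscibroda, Panigrahi and Srinivasan gave an $\frac{e}{e-1}$-approximation for maximum flow in bipartite networks of this kind and asked about general networks. We show that the answer depends on the number of hops. For flows on paths of at most $d$ hops in an arbitrary network, we give a deterministic $9^{d+1}$-approximation that runs in polynomial time for every fixed $d$. For large fixed $d$, a factor of $2^{\Omega(d)}$ is necessary unless P = NP. Without a hop bound, the problem has a $2n$-approximation on $n$ nodes, and it is NP-hard to approximate within $n^{1-\epsilon}$ even when all links are symmetric. In acyclic networks it remains NP-hard within $n^{\delta}$ for some constant $\delta>0$. Finally, we give a randomized polylogarithmic approximation with no hop bound when nodes have no budgets, all pairs are linked, and the maximum width of a link is a fixed inverse power of its length in a metric.

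## 1 Introduction

A wireless transmitter can trade range for rate by changing the width of its channel [7]. Azar et al. [2] modelled this choice as a flow problem in which each node decides between a few links of high capacity and many links of low capacity. They studied networks in which base-stations transmit directly to clients, and left maximum flow in general networks as an open question.

Relays introduce a new difficulty. The right width for a relay depends on how much flow reaches it, and hence on the choices made upstream. It also depends on where that flow can go, and hence on the choices made downstream. We show that this interaction costs a constant factor per hop, and that such a cost cannot be avoided.

**Problem Definition.** We are given a directed graph $G=(V,E)$ on $n$ nodes, with a source $s$ and a sink $t$. Each arc has a *critical capacity* $\eta(v,w)$, and each node has a *budget* $\beta(v)$, which may be infinite. Finite values are positive integers, except in Theorem 4. The algorithm assigns a *width* $\tau(v)\ge 0$ to every node. When $v$ has width $\tau$, the arc $(v,w)$ has capacity

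$$\psi_\tau(v,w)=\begin{cases}\tau&\text{if }\tau\le\eta(v,w),\\ 0&\text{otherwise.}\end{cases}$$

A flow must obey these capacities, and at most $\beta(v)$ units may leave $v$. The *maximum flow* problem asks for widths and an $s$–$t$ flow of the largest value, denoted $\mathrm{OPT}$. In the *$d$-hop* problem, the flow must be a weighted collection of $s$–$t$ paths with at most $d$ arcs each, and the optimum is $\mathrm{OPT}_d$. The bipartite problem of [2], with its supersource and supersink, is a special case with $d=3$.

Raising a width to the next critical capacity harms no arc. We may therefore choose $\tau(v)$ from $D(v)=\{\eta(v,w):(v,w)\in E\}$. A network is *symmetric* if every arc has a reverse arc of the same critical capacity.

**Related Work.** Azar et al. [2] showed that the bipartite problem is APX-hard and gave a randomized $\frac{e}{e-1}$-approximation. We know of no earlier guarantee for general networks in their model.

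In a *confluent* flow, every node uses a single outgoing arc. Such flows are well understood for uniform capacities [9], and admit polylogarithmic approximations under the no-bottleneck assumption [17]. Without that assumption, Shepherd and Vetta [16] proved polynomial hardness, using demands that must be routed entirely or not at all. Flow in our problem is divisible, and a node can split it. Multi-hop throughput has also been studied under physical interference (e.g., [10]), where links share time and are not bound to one static choice.

Our linear program has variables indexed by paths, like the hierarchies used for max-min allocation [4, 6] (see also [3]). Second-moment analysis of top-down rounding goes back to Garg, Konjevod and Ravi [13]. The new issue here is that flows of very different sizes and histories merge at a node and must then share one width.

Our reductions also use known ideas. Section 3.1 uses self-improvement, as Chandrasekaran et al. [8] do for maximum binary trees. Section 3.2 uses a tree of disjoint-paths instances, following Björklund, Husfeldt and Khanna [5]. Section 3.3 uses the conflict graph of Feige et al. [11], amplified by expander walks [1].

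**Our Results.** We first determine the approximability of the unrestricted problem up to a factor of $n^\epsilon$.

**Theorem 1.** *Maximum flow with adaptive channel width has a polynomial-time $2n$-approximation. For every $\epsilon>0$, it is NP-hard to approximate within $n^{1-\epsilon}$, even in symmetric networks without budgets.*

The reduction behind Theorem 1 needs cycles. A different construction shows that the problem stays polynomially hard without them.

**Theorem 2.** *There is a constant $\delta>0$ such that the problem is NP-hard to approximate within $n^\delta$ in acyclic networks without budgets.*

Both constructions use long routes. Our main result is that the best approximation factor for routes of $d$ hops is $2^{\Theta(d)}$, whatever the size of the network and the range of its capacities.

**Theorem 3.** *(a) The $d$-hop problem in an arbitrary network has a deterministic $9^{d+1}$-approximation that runs in time $I^{O(d)}$, where $I$ is the input length.*

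*(b) There is a constant $c>1$ such that, for every sufficiently large fixed $d$, the $d$-hop problem is NP-hard to approximate within $c^d$. This holds even without budgets and when every $s$–$t$ path has at most $d$ arcs.*

The proof of part (a) does not use the threshold form of $\psi$. It applies whenever each node chooses from an explicit list of integer capacity vectors for its outgoing arcs.

Our last result concerns networks that come from distances. Suppose that received power decays as the $\alpha$-th power of distance and that noise is proportional to channel width. The largest width meeting a fixed signal-to-noise threshold is then proportional to $\mathrm{dist}^{-\alpha}$.

**Theorem 4.** *Fix $\alpha\ge1$. Suppose that $V$ is a metric space, there are no budgets, and every ordered pair of distinct nodes is an arc with $\eta(u,v)=\mathrm{dist}(u,v)^{-\alpha}$. Let $F\ge\mathrm{OPT}$ be the ordinary maximum flow under the capacities $\eta$. A randomized algorithm with polynomially many arithmetic operations finds, with probability at least $1-1/n$, widths that support a flow of value $\Omega(F/\log^{2\alpha+7}n)$.*

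## 2 Algorithms for Maximum Flow

We begin with the algorithm of Theorem 1. Split each node $v$ of finite budget into an arc of critical capacity $\beta(v)$. This leaves at most $2n$ nodes and no budgets. Start with $R=\{t\}$. While $s\notin R$, choose a node $v\notin R$ and a width $\tau$ that maximize $\sum_{w\in R}\psi_\tau(v,w)$, give $v$ that width, and add it to $R$.

Let $b$ be the smallest of these maxima. At the step attaining $b$, the cut into $R$ has capacity at most $2nb$ under any widths, so $\mathrm{OPT}\le 2nb$. Conversely, let $S$ contain $s$ but not $t$. The first node of $S$ to join $R$ has capacity at least $b$ into nodes outside $S$. Hence the chosen widths support a flow of value $b$.

Sections 2.1–2.4 prove Theorem 3(a), and Section 2.5 proves Theorem 4.

### 2.1 A Linear Program

Suppose first that the network is *layered*. That is, its nodes form layers $L_0=\{s\},L_1,\dots,L_k=\{t\}$, and every arc leads from one layer to the next. Replace infinite budgets by the sum of all critical capacities.

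A *state* of a node $v\ne t$ is a triple $(v,\tau,b)$, where $\tau\in D(v)$ and $b\in\{1,2,4,\dots\}$ is at most $\beta(v)$. It represents the event that $v$ has width $\tau$ and carries flow in $[b,2b)$. The sink has one dummy state. A *chain* is a sequence of states along a path starting at $s$. Let $\Pi_i$ be the set of chains ending in $L_i$. We write $v(\pi),\tau(\pi),b(\pi)$ for the entries of the last state of $\pi$, and $\pi'\succeq\pi$ if $\pi$ is a prefix of $\pi'$.

The program has a variable $y_\pi\ge0$ for each chain, representing the flow whose route begins with $\pi$. It maximizes $\sum_{\pi\in\Pi_0}y_\pi$ subject to

$$\sum_{\pi\in\Pi_0}\frac{y_\pi}{b(\pi)}\le2,\tag{1}$$

and, for every $i<k$ and $\pi\in\Pi_i$,

$$\sum_z y_{\pi z}=y_\pi,\tag{2}$$

$$\sum_{z\text{ a state of }w}y_{\pi z}\le\frac{y_\pi}{b(\pi)}\,\psi_{\tau(\pi)}(v(\pi),w)\qquad\forall\,(v(\pi),w)\in E,\tag{3}$$

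$$\sum_{\pi'\succeq\pi:\ v(\pi')=u}\frac{y_{\pi'}}{b(\pi')}\le\frac{2y_\pi}{b(\pi)}\qquad\forall\,u\in L_i\cup\dots\cup L_{k-1}.\tag{4}$$

Constraint (4) is the important one. It says that $b(\pi)$ units sent onward from $\pi$ fill no later node more than twice over, where each unit is measured against the state in which it finds that node. The program has size $I^{O(k)}$. Let $\mathrm{LP}$ be its optimal value.

**Lemma 5.** $\mathrm{LP}\ge\mathrm{OPT}$.

*Proof.* Fix optimal widths and an integral maximum flow $f$, and let $\ell(v)$ be the flow through $v$. Every node with $\ell(v)>0$ has exactly one state that describes it correctly. Consider the random walk from $s$ that moves from $v$ to $w$ with probability $f(v,w)/\ell(v)$. If all states in $\pi$ are correct, let $y_\pi$ be $\ell(s)$ times the probability that the walk begins with the nodes of $\pi$. Otherwise let $y_\pi=0$.

The objective value is $\ell(s)$, and (2) is immediate. Constraints (1) and (3) follow from $b\le\ell(v)<2b$. For (4), let $p$ be the probability that the walk from $v=v(\pi)$ visits $u$. We may assume $y_\pi>0$ and $p>0$. Since $p\,\ell(v)\le\ell(u)$, the left side of (4) is at most $2y_\pi p/\ell(u)\le 2y_\pi/\ell(v)\le2y_\pi/b(\pi)$. ∎

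### 2.2 Rounding the Linear Program

Fix an optimal solution $y$ and discard the chains with $y_\pi=0$. We process the layers in order, maintaining a *mass* $m(\pi)\ge0$ on the chains that end in the current layer. Initially $m(\pi)=y_\pi/4$ for $\pi\in\Pi_0$. The mass arriving at $v$ is $M(v)=\sum_{\pi:v(\pi)=v}m(\pi)$.

We describe the step at layer $i<k$ as a random experiment, and derandomize it in Section 2.3. Each $v\in L_i$ with $M(v)>0$ independently does the following.

1. It picks a chain $\pi_v$ ending at $v$, choosing $\pi$ with probability $m(\pi)/M(v)$, and takes the width $\tau(\pi_v)$.
2. It keeps the amount $a(v)=\frac13\min\{M(v),b(\pi_v)\}$.
3. It forwards this amount as $\pi_v$ prescribes, by setting $m(\pi_vz)=a(v)\,y_{\pi_vz}/y_{\pi_v}$ for every $z$.

All other chains in $\Pi_{i+1}$ get mass zero. Thus mass that arrived along other chains adopts the history $\pi_v$.

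By (3), the mass sent along each arc is within its capacity. Also $a(v)\le\beta(v)$ and $a(v)\le M(v)$. The masses therefore form a feasible preflow, which contains an $s$–$t$ flow of value $M(t)$. It remains to bound $M(t)$ from below.

### 2.3 Analysis

We track the overload that the present masses would cause if they all continued according to $y$. For $\pi\in\Pi_i$ and $u\in L_j$ with $i\le j<k$, put

$$h_\pi(u)=\sum_{\pi'\succeq\pi:\ v(\pi')=u}\frac{y_{\pi'}}{y_\pi},\qquad g_\pi(u)=\sum_{\pi'\succeq\pi:\ v(\pi')=u}\frac{y_{\pi'}}{y_\pi\,b(\pi')}.$$

Constraints (2) and (4) give

$$\sum_{u\in L_j}h_\pi(u)=1,\qquad g_\pi(u)\le\frac2{b(\pi)}.\tag{5}$$

Define

$$\mu_i=\sum_{\pi\in\Pi_i}m(\pi),\qquad Q_{i,j}=\sum_{u\in L_j}\Big(\sum_{\pi\in\Pi_i}m(\pi)h_\pi(u)\Big)\Big(\sum_{\pi\in\Pi_i}m(\pi)g_\pi(u)\Big),$$

$$\Phi_i=\mu_i-\frac14\sum_{j=i}^{k-1}2^{-(j-i)}Q_{i,j}.$$

The factor $1/3$ in step 2 shrinks the quadratic terms faster than it shrinks the mass. This pays for the variance created by the random choices, as the next lemma shows.

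**Lemma 6.** *For $i<k$ and any masses on $\Pi_i$, the step at layer $i$ satisfies $\mathbb E[\Phi_{i+1}]\ge\frac29\Phi_i$.*

Before proving the lemma, we derive the guarantee from it. The quantity $\Phi_{i+1}$ is a sum of terms that each depend on the choices of at most two nodes. The method of conditional expectations therefore finds, in time $I^{O(k)}$, choices with $\Phi_{i+1}\ge\frac29\Phi_i$.

By (1) and (5), the initial masses satisfy $\sum_\pi m(\pi)g_\pi(u)\le1$ for all $u\neq t$. Hence $Q_{0,j}\le\mu_0$ for every $j$, and $\Phi_0\ge\mu_0/2=\mathrm{LP}/8$. Since $\Phi_k=M(t)$, we obtain

$$M(t)\ge\frac18\Big(\frac29\Big)^k\mathrm{OPT}.\tag{6}$$

*Proof (Lemma 6).* For all $x>0$ we have $\min\{1,1/x\}\ge1-x/4$. Hence

$$\mathbb E[a(v)]=\frac13\sum_{\pi:v(\pi)=v}m(\pi)\min\Big\{1,\frac{b(\pi)}{M(v)}\Big\}\ge\frac13\Big(M(v)-\frac{M(v)}4\sum_{\pi:v(\pi)=v}\frac{m(\pi)}{b(\pi)}\Big).$$

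Summing over $v\in L_i$ gives

$$\mathbb E[\mu_{i+1}]\ge\tfrac13\big(\mu_i-\tfrac14Q_{i,i}\big).\tag{7}$$

For $j>i$, step 3 implies

$$Q_{i+1,j}=\sum_{v,v'\in L_i}\ \sum_{u\in L_j}a(v)h_{\pi_v}(u)\cdot a(v')g_{\pi_{v'}}(u).$$

For each chain $\pi$ ending at $v$, we have $\mathbb E\big[a(v)\mathbf 1[\pi_v=\pi]\big]\le m(\pi)/3$. By independence, the terms with $v\ne v'$ have total expectation at most $Q_{i,j}/9$. By (5), $a(v)g_{\pi_v}(u)\le2/3$, and so the terms with $v=v'$ sum to at most $\frac23\sum_va(v)$. Thus

$$\mathbb E[Q_{i+1,j}]\le\tfrac19Q_{i,j}+\tfrac23\,\mathbb E[\mu_{i+1}].\tag{8}$$

The weights $\frac14 2^{-(j-i-1)}$ in $\Phi_{i+1}$ sum to at most $1/2$. Applying (8) and then (7),

$$\mathbb E[\Phi_{i+1}]\ge\frac23\,\mathbb E[\mu_{i+1}]-\frac29\cdot\frac14\sum_{j=i+1}^{k-1}2^{-(j-i)}Q_{i,j}\ge\frac29\Phi_i.\qquad∎$$

### 2.4 From Layered to General Networks

Now let $G$ be arbitrary. For $1\le k\le d$, let $G_k$ be the layered network whose inner layers $L_1,\dots,L_{k-1}$ are copies of $V\setminus\{s,t\}$. Arcs between consecutive layers, critical capacities and budgets are copied from $G$. Sorting the paths of a $d$-hop flow by length shows that $\mathrm{OPT}_d\le\sum_{k=1}^d\mathrm{OPT}(G_k)$.

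A solution in $G_k$ may give different widths to the copies of a node, and may use its budget several times. Both problems can be repaired at a cost of a factor $2$ per layer.

**Lemma 7.** *A solution of value $F$ in $G_k$ can be converted, in time $I^{O(k)}$, into a $k$-hop solution of value at least $F/2^k$ in $G$.*

*Proof.* Let $\ell_i(v)$ be the flow through the copy of $v$ in $L_i$, or zero if there is no such copy. Let $f_i(v,w)$ be the flow from that copy to the copy of $w$ in $L_{i+1}$. For $i=k,\dots,0$, we construct widths in $G$ and a weighted collection $P_i$ of simple paths ending at $t$ such that:

- $P_i$ obeys all capacities and budgets, and its paths have at most $k-i$ arcs;
- the paths starting at any node $v$ have weight at most $\ell_i(v)$;
- the total weight is at least $F/2^{k-i}$.

Then $P_0$ is the required solution. For $P_k$, take the trivial path at $t$ with weight $F$.

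Suppose that $P_{i+1}$ has weights $x_p$ with total $T$. Divide each path $p$, starting at $w$ say, into *candidates* $(v,p)$ of weight $x_pf_i(v,w)/\ell_{i+1}(w)$. Let $K(v)$ be the weight of the candidates with first entry $v$. Then $K(v)\le\ell_i(v)$ and $\sum_vK(v)=T$.

Form a bipartite graph between nodes $v$ of capacity $K(v)$ and paths $p$ of capacity $x_p$, joining $v$ to $p$ when $v$ lies on $p$. Compute a maximum fractional matching under these capacities.

Suppose its value is at least $T/2$. For each edge $vp$, put the suffix of $p$ from $v$ into $P_i$, with the matched amount as its weight. Keep all widths. No load increases, so the three properties hold.

Otherwise, by max-flow min-cut, the bipartite graph has a vertex cover of capacity less than $T/2$. Discard every candidate $(v,p)$ with $v$ or $p$ in the cover. More than $T/2$ weight survives, and no surviving first entry lies on any surviving path. Let $P_i$ consist of the surviving candidates, each read as $v$ followed by $p$. Give each surviving first entry the width of its copy in $L_i$, and keep the other widths.

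Such a node $v$ occurs only at the start of paths in $P_i$, and each arc $(v,w)$ carries at most $f_i(v,w)$. The arcs leaving any other node carry no more than before. So the three properties hold again. ∎

*Proof (Theorem 3(a)).* By (6) and Lemma 7, for each $k\le d$ we find a solution in $G$ of value at least $\mathrm{OPT}(G_k)/(8\cdot9^k)$. If the best of these has value $A$, then $\mathrm{OPT}_d\le8A\sum_{k=1}^d9^k\le9^{d+1}A$. ∎

### 2.5 Networks Defined by Distances

To prove Theorem 4, we group nearby nodes into teams in which every relevant width is represented. A sender then addresses the member of the next team whose width suits the following hop. We may assume that $n$ is large, since a single widest path carries at least $F/n^2$.

**Classes.** Scale distances so that $F=1$, and decompose an acyclic maximum flow for the capacities $\eta$ into simple paths. Discard the paths that use an arc with $\eta<1/(2n^2)$. At least half of the flow remains.

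The *class* of an arc is the least integer $j\ge0$ such that its length is at most $2^j$. The arcs still in use have classes below $J=\lceil\log_2(2n^2)\rceil+1$, and an arc of class $j$ carries at most $2^{\alpha-\alpha j}$.

Let $\kappa=\lceil CJ\ln n\rceil$ for a large constant $C$. Let $\rho(u)$ be the least $r\ge1$ such that the closed ball $B(u,r)$ has at least $\kappa$ nodes. Then $|\rho(u)-\rho(v)|\le\mathrm{dist}(u,v)$. Call an arc $(u,v)$ of class $j$ *short* if $2^j<\rho(u)/(4\kappa)$, and *long* otherwise. If a simple path of short arcs leads from $u$ to $u'\ne u$, then

$$\mathrm{dist}(u,u')<\rho(u)/2<\rho(u').\tag{9}$$

Indeed, its first $i\le\kappa$ arcs have total length at most $\big((1+\frac1{4\kappa})^i-1\big)\rho(u)<\rho(u)/2$. Since $\rho(u)>4\kappa$, the ball $B(u,\rho(u)/2)$ has fewer than $\kappa$ nodes. So the path has fewer than $\kappa$ arcs, and (9) follows. Consequently, by short arcs, each node reaches at most $\kappa$ nodes and is reached from at most $\kappa$ nodes.

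If the paths without long arcs carry at least $1/4$, they do so on at most $\kappa^2$ arcs. A widest path then carries at least $1/(4\kappa^2)$, and we are done. Otherwise, for some class $j^*$, the paths whose first long arc has class $j^*$ carry at least $1/(4J)$. Keep only these paths.

**Teams.** For each integer $i\geq 0$ with $2^i\le4\kappa2^J$, consider the nodes with $\rho\in[2^i,2^{i+1})$. These sets include the tails of all long arcs in use. In each set, choose a maximal family of *centers* at pairwise distances greater than $2^{i+2}$, and assign each node of the set to a center within distance $2^{i+2}$. The *team* of a center $c$ consists of its assigned nodes and $B(c,\rho(c))$, with $s$ and $t$ removed.

For a fixed $i$ these balls are disjoint, so each node belongs to $O(J)$ teams in all. A team has $z\ge\kappa-2$ members and at most $2z$ assigned nodes. All its members lie within $8\rho(u)$ of any assigned node $u$.

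Give $s$ the color $j^*$, and color the nodes of $V\setminus\{s,t\}$ independently and uniformly from $\{0,\dots,J-1\}$. A node of color $j$ gets width $(100\kappa2^j)^{-\alpha}$. By the Chernoff bound, with probability at least $1-1/n$, every color makes up at least a $1/(2J)$ fraction of every team. Assume this, and let $r(u,j)$ be a uniformly random member of color $j$ in the team to which $u$ is assigned. For every node $w$ of color $j$,

$$\sum_u\Pr[r(u,j)=w]=O(J^2).\tag{10}$$

**Rerouting.** Take a path whose long arcs are $(u_1,v_1),\dots,(u_p,v_p)$, with classes $j_1,\dots,j_p$, and put $u_{p+1}=t$. Replace it by the random walk $w_1,\dots,w_{p+1}$, where $w_1=s$, $w_{p+1}=t$, and the other $w_l=r(u_l,j_l)$ are chosen independently. The new flow is the expectation of these weighted walks.

We have $\rho(u_l)\le4\kappa2^{j_l}$ and $\rho(v_l)\le5\kappa2^{j_l}$. By (9), $\mathrm{dist}(v_l,u_{l+1})\le2.5\kappa2^{j_l}$, so $\rho(u_{l+1})\le7.5\kappa2^{j_l}$. Also $\mathrm{dist}(w_l,u_l)\le8\rho(u_l)$ for all $l$, where the case $l=1$ uses (9). Hence $\mathrm{dist}(w_l,w_{l+1})\le100\kappa2^{j_l}$, and each arc of the walk has capacity equal to the width of its tail.

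Fix an arc $(w,w')$, with $w$ of color $j$. Given $u_l=u$ and $u_{l+1}=u'$, there are at most $\kappa$ choices of $v_l$. So the paths with such a step of class $j$ carry $O(\kappa2^{-\alpha j})$. Now sum over $u$ and $u'$ using (10). If $w=s$, use instead that there are at most $\kappa=O(J^2)$ choices of $u_1$; if $w'=t$, then $u'=t$. The load on $(w,w')$ is $O(J^4\kappa2^{-\alpha j})$.

Dividing the flow by $O(J^4\kappa^{1+\alpha})$ therefore makes it feasible. Its value is then $\Omega(J^{-5}\kappa^{-1-\alpha})=\Omega(1/\log^{2\alpha+7}n)$, which proves Theorem 4. ∎

## 3 Hardness of Approximation

The networks in this section have no budgets. Call a node *narrow* if its width is at most $1$, and *wide* otherwise. Every arc leaving a narrow node has capacity at most $1$. An arc of critical capacity $1$ leaving a wide node has capacity $0$. To bound a flow from above, we ignore arcs of capacity $0$ and delete a set of arcs that meets every $s$–$t$ path.

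Sections 3.1 and 3.3 use the following theorem of Håstad [14]. Given a CNF formula with three distinct variables per clause, it is NP-hard to distinguish whether it is satisfiable or every assignment satisfies at most $9/10$ of its clauses. We call the latter formulas *no-instances*.

### 3.1 Networks with Few Hops

*Proof (Theorem 3(b)).* Take a formula with $m\ge2$ clauses, and let $h=\lfloor(d-1)/3\rfloor$. A *block* has a root, a node for each variable, and a node for each clause. For each variable $x$ it also has one node for the literal $x$ and $K$ nodes for the literal $\neg x$, where $K$ is fixed below. Arcs lead from the root to the variables, from each variable to its literal nodes, and from literal nodes to the clauses containing them. Arcs into the nodes $\neg x$ have critical capacity $1$, and the others have critical capacity $K$.

Arrange blocks in an $m$-ary tree with $h$ levels, in which each clause node above the last level is the root of a child block. The top root is $s$. Let $\Lambda$ be the total number of variable nodes, and let $K=\Lambda m^h$. Join each of the $m^h$ last-level clause nodes to $t$ with critical capacity $\Lambda$. The network has polynomial size for fixed $d$, and its $s$–$t$ paths have $3h+1\le d$ arcs.

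Given a satisfying assignment, give true variables width $K$ and false variables width $1$ in every block. Every other node takes the common critical capacity of its outgoing arcs. Feed each clause through one true literal, spreading the flow evenly over the $K$ nodes of a negative literal. This routes $\Lambda m^h$ units.

Now take a no-instance and any widths. In each block, read wide variables as true and narrow variables as false. Delete the arc from each narrow variable to its positive literal, at a total capacity of at most $\Lambda$. The root of a block now reaches only those clauses of the block that are satisfied. So $s$ reaches at most $(0.9m)^h$ last-level clauses, and the flow is at most $\Lambda+\Lambda(0.9m)^h\le2\Lambda(0.9m)^h$. The gap is $\frac12(10/9)^h$. ∎

### 3.2 Symmetric Networks

We now prove the lower bound in Theorem 1. Let $H$ be a digraph with distinct nodes $x_1,y_1,x_2,y_2$. It is NP-complete to decide whether $H$ has node-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ [12]. We may assume that no arc leaves $y_1$ or $y_2$. Replacing out-stars by binary trees, we may also assume that all out-degrees are at most $2$. Let $H$ have $p$ nodes, and call its nodes of out-degree $2$ *switches*.

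Build a digraph $\Gamma$ from a complete binary tree of depth $h$. The $2^h$ leaves are *terminals*, and each inner node is replaced by a copy of $H$, entered at $x_1$. In each copy, add arcs from $y_1$ to $x_2$, from $y_1$ to the left child, and from $y_2$ to the right child. The source $s$ is the entry of the top copy.

**Lemma 8.** *Suppose that $H$ has no such disjoint paths. If every switch keeps only one outgoing arc, then $s$ reaches at most $h$ copies of $H$ and at most one terminal.*

*Proof.* Suppose that both children of some copy are reached. Within $H$, every node has at most one successor. So the walk from $x_1$ ends at $y_1$, and the walk from $x_2$ ends at $y_2$. If these walks shared a node, they would end at the same place. They are therefore disjoint, a contradiction. ∎

To obtain a symmetric network, replace each arc $(u,v)$ of $\Gamma$ by the following *valve*, in which an edge stands for two opposite arcs. Let $M=2^{h-i}$, where $i\in\{0,\dots,h-1\}$ is the depth of the copy containing $u$.

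- Create a path $c_1,\dots,c_M,v$ whose edges have critical capacity $M$.
- Join an *inlet* node to every $c_j$ by an edge of critical capacity $1$.
- If $(u,v)$ is the first arc of a switch, the inlet is $u$ itself. Otherwise the inlet is a new node, joined to $u$ by an edge of critical capacity $M$.

Finally, join every terminal to $t$ with critical capacity $1$. Each depth contributes $O(p2^h)$ nodes, so $n=O(ph2^h)$.

A valve passes $M$ units forward when its inlet has width $1$, the nodes $c_j$ have width $M$, and $u$ has width $M$ if it is not the inlet. Suppose that $H$ has the disjoint paths. A copy receiving $M$ units carries them along the first path and hands $M/2$ to its left child. It carries the rest along the second path to its right child. This routes $2^h$ units.

Now suppose that $H$ has no such paths, and fix any widths. Let each narrow switch keep its first arc in $\Gamma$, and each wide switch its second. Let $Z$ be the set of nodes of $\Gamma$ that $s$ then reaches. By Lemma 8, at most $2ph$ arcs of $\Gamma$ have their tail in a reached copy, and these include all arcs with an end in $Z$. In each of their valves, delete:

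- the at most three arcs leaving the narrow node $c_j$ of largest index, if there is one;
- the arc from $u$ to the inlet, if $u$ is a narrow switch and this is its second arc.

The deleted capacity is at most $8ph$.

None of these valves can now be crossed backward. Such a path would have to reach the inlet from a narrow $c_j$, and so would have to leave the narrow node of largest index. Nor can one of these valves be crossed forward if its arc was not kept. By induction along any remaining simple $s$–$t$ path, all nodes of $\Gamma$ on it lie in $Z$. Since $Z$ contains at most one terminal, the flow is at most $8ph+1$.

Take $h=\lceil C\log_2p\rceil$ for a constant $C$. For large $p$, we have $n\le p^{C+2}$ and the gap is at least $p^{C-2}$. This exceeds $n^{1-\epsilon}$ when $C$ is large enough. ∎

### 3.3 Acyclic Networks

The two disjoint paths problem is easy in acyclic digraphs [12], so Theorem 2 needs another mechanism. We use the fact that a path carrying much flow must consist of wide nodes, and so interrupts every path of critical capacity $1$ that crosses it. The crossings will encode the conflicts in the following lemma.

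**Lemma 9.** *From a formula as above of size $m$, one can construct in polynomial time a number $\gamma=m^{-\Omega(1)}$, a set of $N$ tests with $D\ge2$ answers each, and a symmetric conflict relation on the answers, with these properties.*

*(i) If the formula is satisfiable, one can choose an answer to every test so that no chosen answer conflicts with itself or with another chosen answer.*

*(ii) If it is a no-instance and a set $A$ contains answers to more than $\gamma N$ tests, then at most $\gamma N$ answers conflict with no member of $A$.*

We first derive the theorem and then prove the lemma.

*Proof (Theorem 2).* There are $R=\lceil D/\gamma\rceil$ *rounds*. A *trunk* is a pair consisting of a round and an answer. Order the trunks by round, breaking ties arbitrarily, and let $K=(RND)^2$. Trunk $T'$ *crosses* trunk $T$ if it belongs to a later round and their answers conflict. For each such pair, create a *junction* $(T',T)$ of $K$ nodes numbered $1,\dots,K$. The rest of the network is as follows.

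- For each round and test there is a *feeder* node, with an arc of critical capacity $K$ from $s$.
- Each trunk $T'$ has a *spine*, a path of critical capacity $K$. It starts at the feeder of its round and test. It then passes through the junctions $(T',T)$ one after another, each in numerical order. It ends with an *exit arc* between two new nodes.
- Each trunk $T$ has $K$ *strands*, paths of critical capacity $1$. Strand $i$ starts at the head of the exit arc and passes through a new node. It then visits node $i$ of every junction $(T',T)$, in the order of the trunks $T'$, and ends at $t$.

Strands lead only to later spines, so the network is acyclic. It has $m^{O(1)}$ nodes.

Suppose the formula is satisfiable. In every round, select the trunks of the answers in (i). No two selected trunks cross. Give width $K$ to the junction nodes on selected spines, and width $1$ to all other junction nodes. Every other node takes the common critical capacity of its outgoing arcs. Each selected trunk carries $K$ units along its spine and then along its strands, for a total of $RNK$.

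Now take a no-instance and any widths. In each junction that contains a narrow node, delete both arcs leaving its first narrow node. This removes capacity at most $2(RND)^2=2K$. Call a trunk *open* if all junction nodes on its spine are wide.

A remaining $s$–$t$ path that enters a junction along the spine can continue only if the junction is entirely wide, and it then leaves along the spine. This has two consequences for every remaining $s$–$t$ path.

1. It starts by following the spine of an open trunk to its exit arc.
2. If it enters a junction $(T',T)$ on a strand, it either leaves on a strand of $T$ or follows the spine of $T'$ to its exit arc. If $T'$ is open, it must do the latter.

Call a feeder *active* if it feeds an open trunk. Let $r$ be the last round with more than $\gamma N$ active feeders, or $r=0$ if there is none. Delete three more sets of arcs, each arc having capacity at most $K$:

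- the arcs from $s$ to active feeders of rounds after $r$, at most $\gamma RN$ in number;
- the exit arcs of round $r$, at most $ND$ in number;
- the exit arcs of earlier-round trunks that no open trunk of round $r$ crosses, at most $\gamma RN$ in number by (ii).

Suppose that an $s$–$t$ path remains. By consequence 1, it uses an exit arc of a round at most $r$. Let $T$ be the last trunk of a round at most $r$ whose exit arc it uses. That arc was not deleted, so some open trunk $T'$ of round $r$ crosses $T$. By consequence 2, the path leaves the strands of $T$ no later than the junction $(T',T)$. It then uses the exit arc of a trunk after $T$ whose round is at most $r$. This contradicts the choice of $T$.

Since $2\le ND\le\gamma RN$, the flow is at most $K(2+ND+2\gamma RN)\le4\gamma RNK$. The gap is $1/(4\gamma)=m^{\Omega(1)}=n^{\Omega(1)}$. ∎

*Proof (Lemma 9).* Repeat all clauses equally often, so that their number is a perfect square. The Margulis–Gabber–Galil graph on the clauses is $8$-regular, and its nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8$ (see [15]). Take a constant power of it for which this bound is at most $\lambda=1/400$.

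Let $q=\lceil\log_2m\rceil$ and $\gamma=(399/400)^q$. A test is a walk $C_1,\dots,C_q$ in this graph. An answer picks one of the seven satisfying assignments of each $C_i$, so $D=7^q$. Two answers, possibly equal, conflict if some variable is set to true in one and to false in the other. Both $N$ and $D$ are polynomial in $m$, and (i) is clear.

For (ii) we use a standard estimate. Let $w\ge0$ be a function on the clauses with mean $\bar w$. Let $W=\mathrm{diag}(w)$, and let $P$ be the transition matrix of the graph. Since $P$ is within $\lambda$ of the uniform matrix in operator norm, $\|W^{1/2}PW^{1/2}\|\le\bar w+\lambda\max w$. Hence, for a uniformly random test,

$$\mathbb E\Big[\prod_{i=1}^qw(C_i)\Big]\le(\bar w+\lambda\max w)^q.\tag{11}$$

Let $U$ be the set of clauses occurring in tests that $A$ answers. Applying (11) to the indicator of $U$ shows that $U$ contains more than $199/200$ of the clauses. Define an assignment $x$ by giving each variable of $U$ a value that it receives in some member of $A$, and setting the other variables arbitrarily. An answer that conflicts with no member of $A$ must agree with $x$ on every clause in $U$.

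Put $w=0$ on the clauses of $U$ that $x$ falsifies, $w=1$ on the rest of $U$, and $w=7$ outside $U$. Each test has at most $\prod_iw(C_i)$ answers that conflict with no member of $A$. Moreover,

$$\bar w+\lambda\max w\le\frac9{10}+\frac7{200}+\frac7{400}<\frac{399}{400}.$$

By (11), there are at most $\gamma N$ such answers in total. ∎

## 4 Conclusion

Unless P = NP, the best polynomial-time approximation factor for maximum flow with adaptive channel width is $2^{\Theta(d)}$ for a large fixed number $d$ of hops. With no hop bound it lies between $n^{1-\epsilon}$ and $2n$. We have not determined the base of the exponential, or the right exponent of $n$ for acyclic networks. For networks defined by distances, it remains open whether a constant factor relative to $\mathrm{OPT}$ is possible, and whether Theorem 4 extends to nodes with budgets.
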